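\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\title{A Corrected Secrecy Bound for Binary Beampointing Channels, with a Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the inner bound of Li, Chen, Li and Caire on the secrecy capacity of the binary beampointing (BBP) channel. The channel has $K\ge2$ directions, blocks of length $L$, an integer limit $B\ge1$ on the number of active beams, and an encoder that sees all past feedback. The bound is false in its stated generality: it exceeds the secrecy capacity whenever $L\ge K(2\log K+6)$. We prove it unchanged for $L\le L_0=K\max\{1,\frac14\log K\}$, a range that is optimal up to a constant factor. For longer blocks we prove it after subtracting $(L-L_0)/(KL)$, a correction that is exact as $L\to\infty$. The proof is self-contained and never computes the eavesdropper's output distribution. Instead, Gibbs' inequality shows that the beam search creates at least as much shared randomness as it leaks.
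\end{abstract}

\section{Introduction}
A millimeter-wave base station (BS) has to find its user before it can serve that user with a narrow beam. In joint communication and sensing (JCAS), the probing beams already carry data, which an eavesdropper may overhear. The BBP channel of Li and Caire \cite{BBP,ITW} is a noiseless model of this search, with in-block memory (iBM) in the sense of Kramer \cite{Kramer}.

The theory of secure communication over noisy channels goes back to Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK}. Ahlswede and Cai \cite{AC} showed that feedback can act as a secret key, and G\"unl\"u \emph{et al.} \cite{Gunlu} carried this idea over to memoryless JCAS. The closest work to ours is that of Li, Chen, Li and Caire \cite{LCLC}, who added an eavesdropper to the BBP channel. Their main result \cite[Thm.~2]{LCLC} is a closed-form inner bound. Its derivation combines the wiretap coding theorem, the capacity theorem of \cite{BBP}, and a case-by-case calculation of the probabilities of the eavesdropper's output histories. We know of no other proof and no earlier correction.

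\paragraph*{Contributions}
For the model of Section~\ref{sec:model}, we do the following.
(i) We show that \cite[Thm.~2]{LCLC} fails for $L\ge K(2\log K+6)$, so it cannot be proved as printed.
(ii) We prove it unchanged for $L\le L_0=K\max\{1,\frac14\log K\}$. This covers every numerical example in \cite{LCLC}, and every case in which the beam counts $c_j$ prescribed there are integers.
(iii) By the same argument, we prove it for all $L$ with a correction smaller than $1/K$.
We do not determine the exact length, between these two thresholds, at which the uncorrected bound breaks down.

One observation replaces the calculation of histories. Label each direction by its path in the search tree. During the search, the eavesdropper receives its own label with a suffix replaced by zeros, and this replacement cannot make a label less probable. We use neither the wiretap coding theorem nor any result of \cite{BBP} or \cite{LCLC}.

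\paragraph*{Organization}
Section~\ref{sec:model} gives the model and a coding lemma. The outer and inner bounds are proved in Section~\ref{sec:main} and evaluated in Section~\ref{sec:num}. Section~\ref{sec:end} sums up.

\paragraph*{Notations}
Logarithms are binary, $H$ is entropy, $h$ is the binary entropy function, $[K]=\{1,\dots,K\}$ and $[x]^+=\max(x,0)$. A word $v$ has $j$-th bit $v[j]$, preceded by the prefix $v[{<}j]$. We write $Y_i$ for the word of block $i$, and $Y^i=(Y_1,\dots,Y_i)$. We use the standard inequality
\begin{equation}\label{eq:h}
h(x)\ge4x(1-x),\quad\text{i.e.,}\quad 1-h\big(\tfrac{1-t}{2}\big)\le t^2 .
\end{equation}
It holds because $1-h(\frac{1-t}2)$ is a series in $t^2,t^4,\dots$ whose coefficients are positive and sum to one.

\section{System Model}\label{sec:model}
Fix integers $K\ge2$ and $B,L\ge1$. In each block of $L$ channel uses, the legitimate receiver has direction $S$ and the eavesdropper has direction $T$. These are independent, uniform on $[K]$, and drawn afresh for every block. Each receiver knows its own direction. At use $j$ the BS illuminates a set $X[j]\subseteq[K]$ with $|X[j]|\le B$, which is the Hamming weight cost of the BBP model \cite{ITW}. The legitimate receiver and the eavesdropper observe, respectively,
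\[
Y[j]=\mathbf 1\{S\in X[j]\},\qquad Z[j]=\mathbf 1\{T\in X[j]\}.
\]
The BS learns both bits before the next use.

\subsection{Definitions}
A code sends a uniform message $W$ over $\ell$ blocks. As in \cite[Sec.~II-A]{LCLC}, each input may depend on $W$, private randomness, and all earlier feedback.\footnote{The joint distribution displayed in \cite{LCLC} before the code definition shows only the feedback of the current block. We follow the code definition, on which the secrecy capacity there is based. Our inner bound does use feedback from earlier blocks. Our outer bound and counterexamples hold under either reading.} The decoder sees $(Y^\ell,S^\ell)$.

\begin{definition}\normalfont
The secrecy capacity $C_s$ is the supremum of the limiting rates $H(W)/(\ell L)$ of codes whose error probability tends to zero and for which $I(W;Z^\ell,T^\ell)=o(\ell)$.
\end{definition}

Put $r_1=K$, $c_j=\min(r_j/2,B)$ and $r_{j+1}=r_j-c_j$, and let
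\begin{align}
C&=\frac1L\sum_{j=1}^L\Big(\frac{r_j}K\,h\Big(\frac{c_j}{r_j}\Big)+1-\frac{r_j}K\Big),\label{eq:C}\\
G&=\sum_{j=1}^L\frac{r_j}K\,h\Big(\frac{c_j}K\Big)
+\sum_{j=1}^{L-1}\frac{c_jr_j}{K^2}\,h\Big(\frac{c_j}{2r_j}\Big)\notag\\
&\qquad+\sum_{j=4}^L\sum_{k=1}^{j-3}\frac{c_{k+1}^2}{K^3}\,2^{1-2(j-k-2)}.\label{eq:G}
\end{align}
In this notation, \cite[Thm.~1]{LCLC} states that $C_s\le C$, and \cite[Thm.~2]{LCLC} asserts, with no restriction on $L$, that
\begin{equation}\label{eq:claim}
C_s\ge C-G/L .
\end{equation}

\subsection{Capacity Results}
A \emph{strategy} is a deterministic rule that chooses admissible inputs for one block from the legitimate feedback in that block (cf.\ \cite{Kramer}). The next lemma takes the place of the wiretap coding theorem. It is a special case of the feedback-key rate of \cite{AC}, in the form given in \cite[Prop.~1]{Gunlu}. For completeness we prove it directly, using the key as wiretap randomization as in \cite{SKP}, and Jensen's inequality as in \cite{HK}.

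\begin{lemma}\label{lem:code}
Let $U$ be a random strategy, independent of $(S,T)$, with output words $Y,Z$. Let $V$ be a function of $Y$. Suppose that $Y$ is independent of $S$, $Z$ is independent of $T$, and $V$ is independent of $U$. Then
\[
LC_s\ge H(Y)-[H(Z)-H(V)]^+ .
\]
\end{lemma}
\begin{IEEEproof}
Take $\rho>[H(Z)-H(V)]^+$ and $0<R<H(Y)-\rho$; if this is impossible, there is nothing to prove. Let $W$ and a private index $D$ be uniform on $\lceil2^{\ell R}\rceil$ and $\lceil2^{\ell\rho}\rceil$ values. Draw a table $\Phi$ whose entries $\Phi(w,d,v^{i-1})$, $i\le\ell$, are independent copies of $U$. In block $i$ the BS uses $U_i=\Phi(W,D,V^{i-1})$.

Every block reads a new entry, so the triples $(U_i,S_i,T_i)$ are i.i.d. Let $\Omega$ consist of these triples and $(W,D)$. Given $\Omega$, the unread entries are still independent copies of $U$.

The receiver knows $V^\ell$, and looks for a pair $(w,d)$ whose entries reproduce $Y^\ell$ from $S^\ell$. Given $\Omega$, a wrong pair does so with probability $\prod_iP_Y(Y_i)$. Since $R+\rho<H(Y)$, the error probability vanishes by the law of large numbers and the union bound.

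For secrecy, rerun the transmission with the same $\Phi,W,T^\ell$ but with fresh $D$ and $S^\ell$. Let $\pi$ be the probability, given $\Omega$, that the rerun reproduces $Z^\ell$. Then $\pi=\E[P(Z^\ell|\Phi,W,T^\ell)\mid\Omega]$, so Jensen's inequality gives
\[
I(W;Z^\ell,T^\ell|\Phi)\le I(\Phi,W,T^\ell;Z^\ell)\le\E\log\frac{\pi}{\prod_kP_Z(Z_k)}.
\]
The two runs read the same entry in an initial segment of blocks. Since $V$ is independent of $U$, this segment has length $i\ge1$ with probability at most $2^{-\ell\rho}\prod_{k<i}P_V(V_k)$. Afterwards the rerun uses unread entries, and reproduces the remaining outputs with probability $\prod_{k>i}P_Z(Z_k)$. Including the case $i=0$, we get
\[
\frac{\pi}{\prod_kP_Z(Z_k)}\le1+2^{-\ell\rho}\sum_{i=1}^\ell\frac{\prod_{k<i}P_V(V_k)}{\prod_{k\le i}P_Z(Z_k)} .
\]
By the strong law, the largest summand is almost surely at most $2^{\ell([H(Z)-H(V)]^++o(1))}$. The logarithm of the right side therefore tends to zero almost surely. It is also bounded by a constant times $\ell$, so its mean is $o(\ell)$. Finally, fix a table for which the error probability plus the leakage per block is at most its average.
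\end{IEEEproof}

\section{Main Results}\label{sec:main}
We first show that \eqref{eq:claim} needs a restriction on $L$, and then prove the corrected bound.

\subsection{Outer Bound}
The following theorem contains \cite[Thm.~1]{LCLC}. We group output words by their first one, as in \cite{ITW}. The step \eqref{eq:fano} is standard; see \cite[Prop.~2]{Gunlu}.

\begin{theorem}\label{thm:outer}
Let $\lambda=\log(K/r_{L+1})$. For all integers $K\ge2$ and $B,L\ge1$,
\[
C_s\le C-\frac1L\Big[\frac\lambda K-\log K\Big]^+ .
\]
\end{theorem}
\begin{IEEEproof}
Fano's inequality gives $H(W)\le\sum_iH(Y_i)+o(\ell)$. Together with secrecy, it also gives
\begin{equation}\label{eq:fano}
H(W)\le\sum_iH(Y_i,S_i|Z_i,T_i)+o(\ell).
\end{equation}

Fix a block. The set that would be illuminated at use $j$ after all-zero legitimate feedback in this block is independent of $S$. So the first one of $Y$ is at position $j$ with probability at most $B/K$.

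Define a distribution $Q$ by $Q(0^L)=r_{L+1}/K$, and $Q(y)=2^{j-L}c_j/K$ if the first one of $y$ is at $j$. The chain rule gives $H(Q)=LC$. We have $-\log Q(0^L)=\lambda$, and otherwise
\[
-\log Q(y)=\lambda+\log(2^{L-j}r_{L+1}/c_j).
\]
The last term is nonnegative, because $r_{j+1}\ge c_j$ and $r_{k+1}\ge r_k/2$ for all $k$. It vanishes if $c_j<B$, because these are then equalities for $k\ge j$. Hence $\E[-\log Q(Y)]\le H(Q)$, and Gibbs' inequality yields $H(Y)\le LC$.

When $S=T$ we have $Y=Z$. Gibbs' inequality on the event $S\ne T$, together with $-\log Q\ge\lambda$, therefore gives
\begin{align*}
H(Y,S|Z,T)&\le\log K+\E[-\mathbf 1\{S\ne T\}\log Q(Y)]\\
&\le\log K+LC-\lambda/K .
\end{align*}
Substituting into the two bounds on $H(W)$ proves the theorem.
\end{IEEEproof}

\begin{corollary}\label{cor:false}
Inequality \eqref{eq:claim} is false if $L\ge K(2\log K+6)$. For $B\ge K/2$, it is already false if $L\ge K(\log K+3)$.
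\end{corollary}
\begin{IEEEproof}
It suffices to show that $\lambda>K(G+\log K)$. Since $\sum_jc_j<K$, the second sum in \eqref{eq:G} is at most $1$, and the third is at most $2/(3K)\le1/3$.

If $B\ge K/2$, then $c_j=2^{-j}K$ and $\lambda=L$. Using $h\le1$, we get $G<2+\frac23+\frac13=3$.

In general, fewer than $K$ indices have $c_j\ge1$. As $h(x)\le x\log(e/x)$, they contribute at most $\log(eK)$ to the first sum. At all other indices $r_j<2$ and $r_{j+1}=r_j/2$, so these contribute at most $4/K\le2$. Thus $G<\log K+5$ and $\lambda\ge L-K$.
\end{IEEEproof}

For example, if $K=2$, $B=1$ and $L=8$, then $C_s\le\frac58<C-G/L$. The calculation in \cite{LCLC} keeps only eavesdropper histories that consist of zeros followed by ones. But when $S=T$, the eavesdropper receives the same arbitrary bit patterns as the user for the whole block.

\subsection{Inner Bound}
\begin{theorem}\label{thm:inner}
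Let $L_0=K\max\{1,\frac14\log K\}$. For all integers $K\ge2$ and $B,L\ge1$,
\[
C_s\ge C-\frac GL-\frac{[L-L_0]^+}{KL}.
\]
In particular, \eqref{eq:claim} holds whenever $L\le L_0$.
\end{theorem}
If $c_1,\dots,c_L$ are integers, then $L\le\sum_jc_j<K$, so no correction is needed.

\begin{IEEEproof}
We use the search strategy of \cite{BBP,LCLC}, with beam counts rounded down. Define $m$ on binary words by $m(\emptyset)=K$ and
\[
m(v1)=\min(\lfloor m(v)/2\rfloor,B),\quad m(v0)=m(v)-m(v1).
\]
Take $m(v)$ copies of each $v\in\{0,1\}^L$, and call these $K$ words \emph{labels}. Algorithm~\ref{alg} defines a random strategy $U$.

\begin{algorithm}[t]
\caption{JCAS Strategy for One Block}\label{alg}
\begin{algorithmic}[1]
\State Deal the labels to the $K$ directions uniformly at random.
\State Draw independent fair bits $b_1,\dots,b_L$. Set $A=[K]$.
\For{$j=1,\dots,L$}
\If{$|A|\ge2$}
\State $X[j]=\{k\in A:\text{bit $j$ of $k$'s label is }1\}$.
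\State Set $A=X[j]$ if $Y[j]=1$, else $A=A\setminus X[j]$.
\Else
\State $X[j]=A$ if $b_j=1$, else $X[j]=\emptyset$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $V$ and $V'$ be the labels of $S$ and $T$. For every value of $U$, they are independent with distribution $m(\cdot)/K$. Before use $j$, the set $A$ consists of the $N_j=m(V[{<}j])$ directions whose labels begin with $V[{<}j]$. If $N_j\ge2$, then $Y[j]=V[j]$. If $N_j=1$, then $V[j]=0$ and $Y[j]=b_j$. So $V$ is a function of $Y$, and
\begin{equation}\label{eq:tau}
H(Y)=H(V)+\tau,\qquad\tau=\sum_{j=1}^L\PP(N_j=1).
\end{equation}
By the symmetry of the deal, $Y$ is independent of $S$ and $Z$ is independent of $T$. With $\delta=LC-H(Y)$, Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:loss}
L(C-C_s)\le\Delta:=\delta+[H(Z)-H(V)]^+ .
\end{equation}

\emph{1) The eavesdropper's entropy.}
Let $\tilde Z$ be $V'$ with every bit after its first disagreement with $V$ replaced by zero. Note that $m(v0)=\max(\lceil m(v)/2\rceil,m(v)-B)$ is at least $m(v1)$ and is nondecreasing in $m(v)$. So replacing a suffix by zeros never decreases $m$. By Gibbs' inequality,
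\begin{equation}\label{eq:key}
H(\tilde Z)\le\E\log\frac K{m(\tilde Z)}\le\E\log\frac K{m(V')}=H(V).
\end{equation}
If $S\ne T$, then $Z=\tilde Z$. If $S=T$, then $(\tilde Z,Z)=(V,Y)$. The latter event has probability $1/K$ and is independent of $(U,S)$. Conditioning on whether it occurs gives
\begin{equation}\label{eq:Z}
H(Z)\le H(\tilde Z)+h(1/K)+\tau/K .
\end{equation}
Combining \eqref{eq:loss}--\eqref{eq:Z}, we obtain the basic estimate
\begin{equation}\label{eq:basic}
\Delta\le\delta+h(1/K)+\tau/K .
\end{equation}

\emph{2) The rounding loss $\delta$.}
If $r_j\ge2B$, then $N_j=r_j$ with probability $r_j/K$, and $N_j\le B$ otherwise. If $r_j<2B$, then $N_j<2B$ always. In both cases, the $j$-th summand in \eqref{eq:C} equals $\E\,h(\min(\frac12,B/N_j))$.

The entropy of $Y[j]$ given its past equals $h(\min(\frac12,B/N_j))$ unless $N_j$ is odd and $3\le N_j<2B$. In that case it is smaller by at most $N_j^{-2}$, by \eqref{eq:h}. The sequence $N_j$ decreases strictly until it reaches $1$. Hence, with $p=\PP(N_L<2B)$,
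\begin{equation}\label{eq:delta}
\delta\le p\sum_{3\le n\le K,\ n\text{ odd}}n^{-2}\le p/4 .
\end{equation}

\emph{3) Comparison with $G$.}
For $L=1$ we have $C=G$, and the theorem is trivial. For $L\ge2$ we show that $\Delta\le G+[L-L_0]^+/K$. Put $\gamma=c_1/K\in[\frac1K,\frac12]$. Dropping terms from \eqref{eq:G}, and using \eqref{eq:h} and $c_j\le c_1$, we get
\begin{equation}\label{eq:Glow}
G\ge h(\gamma)+\gamma h(\gamma/2)+4(1-\gamma)\sum_{j=2}^L\frac{r_jc_j}{K^2}.
\end{equation}

\emph{Case $r_L\ge2B$.} Here every $c_j$ equals $B$, so $p=(L-1)\gamma$, $\gamma\le\frac1{L+1}\le\frac13$ and $L<K$. The sum in \eqref{eq:Glow} is $p(1-L\gamma/2)\ge p/2$. Since $\tau\le Lp\le Kp$, estimates \eqref{eq:basic} and \eqref{eq:delta} give
\[
\Delta\le h(1/K)+\tfrac54p\le h(\gamma)+\tfrac43p\le G .
\]

\emph{Case $r_L<2B$.} Here $2r_Lc_L=r_L^2$, and $2r_jc_j\ge r_j^2-r_{j+1}^2$ for every $j$. So the sum in \eqref{eq:Glow} is at least $(1-\gamma)^2/2$. By \eqref{eq:h},
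\[
G\ge2-2\gamma+4\gamma^2-3\gamma^3\ge13/8,
\]
because the cubic is decreasing and $\gamma\le\frac12$. Put
\[
\eta=h\Big(\frac1K\Big)-\frac{\log K}K=\frac{K-1}K\log\frac K{K-1}\le\frac{\log e}K .
\]
By \eqref{eq:delta}, $\delta+\eta\le\frac14+\frac14\log e$ for $K\ge4$, and $\delta+\eta\le\frac19+\frac12$ for $K\le3$. Both values are below $\frac58$. It thus suffices to prove
\begin{equation}\label{eq:last}
\Delta\le\delta+\eta+1+[L-L_0]^+/K .
\end{equation}

For $L\ge K$ the labels are distinct, so $H(V)=\log K$, and \eqref{eq:tau} gives $\tau\le L-\log K$. As $\tau$ is nondecreasing in $L$, we also have $\tau\le K-\log K$ for $L\le K$. In that range, \eqref{eq:last} follows from \eqref{eq:basic}.

For $L>K$ we sharpen \eqref{eq:key}. The positions of the first ones in $V$ and $V'$ (infinite for $0^L$) are i.i.d., and no value has probability above $\frac12$. So with probability at least $\frac14$, the first one of $V$ comes strictly earlier, and then $\tilde Z=0^L$. Since $\tilde Z$ is always a label, $H(\tilde Z)\le1+\frac34\log K$. Together with \eqref{eq:key}, this gives $H(\tilde Z)-H(V)\le1-L_0/K$. Now \eqref{eq:Z} yields
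\[
H(Z)-H(V)\le\eta+1+(L-L_0)/K,
\]
which proves \eqref{eq:last}.
\end{IEEEproof}

For fixed $K$ and $B$, as $L\to\infty$ we have $C\to1$ and $\lambda/L\to1$, while $G$ stays bounded. Theorems~\ref{thm:outer} and~\ref{thm:inner} therefore give
\[
\lim_{L\to\infty}C_s=1-1/K .
\]

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} takes $K=32$ and $B=16$, with the four block lengths used in \cite{LCLC} and one longer block. Here $C=1$, $\delta=0$ and $\tau=[L-5]^+$.

For $L\le5$ we have $Z=\tilde Z$, so \eqref{eq:loss} and \eqref{eq:key} give $C_s=1$ exactly. This includes $L=1$, where \cite{LCLC} reports a zero secrecy rate; the difference comes from the key supplied by earlier blocks. For $L>5$, the achievable rates in the table come from \eqref{eq:basic}. At $L=256$, the uncorrected expression lies above the outer bound.

\begin{table}[h]
\centering
\caption{Bits per channel use for $K=32$, $B=16$ (rounded).}\label{tab}
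\begin{tabular}{lccccc}
\toprule
$L$&2&5&8&12&256\\
\midrule
$C-G/L$ from \cite{LCLC}&0.094&0.573&0.732&0.821&0.992\\
Achievable rate&1&1&0.963&0.965&0.969\\
Outer bound&1&1&1&1&0.988\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
When the encoder may use all past feedback, the randomness created by the beam search pays for everything that the search leaks. This is inequality \eqref{eq:key}. Apart from rounding, the only remaining loss comes from the event that the two receivers share a direction. The gap term of \cite{LCLC} covers these losses for $L\le K\max\{1,\frac14\log K\}$, which proves the inner bound stated there in that range. For $L\ge K(2\log K+6)$ that bound is false, and Theorem~\ref{thm:inner} gives a replacement that is tight as $L\to\infty$.

\end{document}
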